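# The Variance of Gradients in Mini-batch SGD Is NP-Hard to Approximate for Two-Layer Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian and Klabjan showed that, for a two-layer linear network with Gaussian inputs, the variance of the stochastic gradient after $t$ steps of SGD is a polynomial in $1/b$, where $b$ is the mini-batch size. They noted that no closed form for it is known. We show that, unless P = NP, no efficiently computable formula exists, even an extremely crude one. The input consists of initial and teacher weights of norm at most 1, widths at most $t$, and a list of $t$ learning rates with sum at most $1/20$. For every fixed $\delta\in(0,1)$ and every efficiently computable batch size $b(t)\le 3^{t-t^\delta}$, including $b=1$, it is NP-hard to decide whether the variance at step $t$ is within 1% of its initial value or exceeds $\exp(3^{t-t^\delta})$. The same holds for the expected loss. The base 3 is optimal in both places. On these inputs the variance never exceeds $\exp(O(t3^t))$, and for $b\ge Ct^23^t$ its product with $b$ can be computed in polynomial time with exponentially small additive error. We also prove, without complexity assumptions, that for almost every fixed initialization and learning rates that decay at most geometrically, the variance is at least $\exp(3^t-O(bt^2))$.

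## 1 Introduction

Neural networks are usually trained by mini-batch stochastic gradient descent (SGD), and the variance of the stochastic gradient enters most analyses of this algorithm. The variance is normally conditioned on the current weights, in which case it equals a constant divided by the mini-batch size $b$ under independent sampling. Qian and Klabjan (2020) proposed conditioning only on the *initial* weights. The variance at step $t$ then includes the noise of all earlier steps, and it is a function of quantities known before training begins.

For linear regression this function is easy to compute, because the first two moments of the weights satisfy a closed linear recursion. For two-layer linear networks with Gaussian inputs, Qian and Klabjan proved that it has the form
$$\frac{\beta_1}{b}+\frac{\beta_2}{b^2}+\dots+\frac{\beta_r}{b^r},\qquad r\le 2\cdot 3^{t+1}.\tag{1}$$
Their proof expresses the coefficients through traces of products of the initial matrices. The expression grows very quickly with $t$, and they remark that a closed form is unknown. One may hope to improve (1) to a formula that can be evaluated or at least estimated. One may also hope that its first term is accurate for moderate $b$.

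We determine how far these hopes can be realized. Both are governed by the mini-batch size $3^t$. For bounded weights and a small total learning rate, the first term of (1) is accurate and computable slightly above this size. Slightly below it, no efficient approximation exists unless P = NP. This is so even though, on our hard instances, SGD almost never moves the weights by more than 1%.

The main obstacle is the rigidity of the model. There is no training set or activation function in which to encode a problem, and the samples are isotropic and outside our control. The proof rests on the observation that the variance is dominated by rare sequences of samples, so that computing it amounts to an optimal control problem. We build a network in which one block forces all samples of an optimal sequence to point in a common direction $x$. A second block evaluates the Motzkin–Straus form of a graph at $x$. The remaining steps amplify the result. The learning rates are tuned so that this amplification outweighs the improbability of the samples exactly when the graph has a large clique.

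Our contributions are the following.

- For batch sizes up to $3^{t-t^\delta}$, it is NP-hard to tell a 1% change of the variance from a doubly exponential increase (Theorem 3). The initial weights and the learning rates are part of the input. The same holds for the expected loss (Corollary 2).
- For weights of norm at most 1 and total learning rate at most $1/20$, both the range of batch sizes and the size of the gap are optimal in the base of the exponent (Theorem 1 and Corollary 1).
- For almost every fixed initialization, and learning rates that decay at most geometrically, the variance is doubly exponential in $t$ for all $b$ up to a constant times $3^t/t^2$ (Theorem 2).

Section 2 reviews related work and Section 3 states the results. Section 4 discusses what they mean for experiments, and Section 5 concludes. All proofs are in Appendix A.

## 2 Literature Review

The closest work is Qian and Klabjan (2020), from which we take the model and the expansion (1). They also prove that the variance decreases in $b$, for all $b$ in linear regression and for large $b$ in linear networks. Our results concern its size and computability, and do not address monotonicity.

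Exact moment recursions are available when the dynamics are linear (Bordelon and Pehlevan, 2021; Mulayoff and Michaeli, 2023). For nonlinear dynamics there are tractable descriptions in high-dimensional limits (Arnaboldi et al., 2024; Bordelon and Pehlevan, 2025) and moment equations at finite step size (Schmid and Murray, 2026). Our lower bound limits what any efficiently computable description can guarantee about the true moments.

It is known that moments can behave differently from typical runs of SGD (Gürbüzbalaban et al., 2020; Ziyin et al., 2023), and Gess and Heydecker (2026) study loss spikes by large deviations. Hutzenthaler, Jentzen and Kloeden (2011) showed that rare events followed by doubly exponential growth make the moments of Euler's method diverge for equations with superlinear coefficients. Theorem 2 uses their mechanism, and adds a dependence on $b$ that matches Theorem 1. The cubic map behind the number 3 also appears in studies of deterministic gradient descent (Chen et al., 2023; Liang and Montúfar, 2025).

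Chatziafratis, Roughgarden and Wang (2019) proved that predicting the long-run behavior of online gradient descent on a designed sequence of examples is PSPACE-hard. In our problem every individual run is short, the data are standard Gaussian, and the difficulty lies in taking the expectation. Tsitsiklis and Blondel (1997) proved hardness for growth rates of products of freely chosen matrices. The use of high moments to approximate maxima of polynomials appears in Barvinok (2002), and the polynomial we encode is due to Motzkin and Straus (1965). We know of no earlier hardness result for finite-time moments of SGD on Gaussian data.

## 3 Analysis

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The student has layers $U\in\mathbb R^{p_1\times p}$ and $W\in\mathbb R^{p_2\times p_1}$, and $T$ is the product of the teacher's layers. With $w=(U,W)$, the loss is
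$$\mathcal L(w)=\tfrac12\,\mathbb E_{x\sim\mathcal N(0,I_p)}|WUx-Tx|^2 .$$
Step $s$ draws independent samples $x_{s,1},\dots,x_{s,b}\sim\mathcal N(0,I_p)$ and forms $S_s=\frac1b\sum_l x_{s,l}x_{s,l}^\top$. It then sets $w_{s+1}=w_s-\alpha_s\,g(w_s,S_s)$, where $g=(g_1,g_2)$ and
$$g_1(w,S)=W^\top(WU-T)S,\qquad g_2(w,S)=(WU-T)SU^\top .$$
For fixed $w_0$ and $i\in\{1,2\}$, put $g_{t,i}=g_i(w_t,S_t)$ and
$$V^b_{t,i}=\mathbb E\|g_{t,i}\|_F^2-\|\mathbb E g_{t,i}\|_F^2 .$$
This is the quantity in (1), and $\beta_1=\lim_{b\to\infty}bV^b_{t,i}$.

**Definition 1.** An *instance* is a list $(U_0,W_0,T,\alpha_0,\dots,\alpha_{t-1})$ with all $\alpha_s>0$. It is *tame* if $\|U_0\|,\|W_0\|,\|T\|\le1$ and $\sum_s\alpha_s\le1/20$.

In computational statements all entries are rational and written in binary. The input has length at least $t$, because the learning rates are listed.

### 3.1 Large Mini-batches

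We begin with the upper bounds against which the later results are measured.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every tame instance with $t\ge1$ and for $i=1,2$.*

*(a) For every $b$, $V^b_{t,i}\le\exp\big(C3^t(t+\log p)\big)$.*

*(b) We have $\beta_1\le Ctp^3$. If $b\ge Cp^23^t$, then $|bV^b_{t,i}-\beta_1|\le Ctp^4/\sqrt b$.*

*(c) The coefficient $\beta_1$ can be computed with additive error $2^{-l}$ in time polynomial in $l$ and the input length.*

### 3.2 Small Mini-batches with a Generic Initialization

Lemma 1 shows that a single sequence of samples gives a lower bound on the variance. The sequence is charged its Gaussian cost $\frac b2\sum_s\operatorname{tr}S_s$.

**Lemma 1.** *Assign arbitrary values to the samples of steps $0,\dots,t$, and let $S_s$ and $g_{t,i}$ denote the resulting values. Then*
$$\log V^b_{t,i}\ \ge\ \log\|g_{t,i}\|_F^2-\frac b2\sum_{s=0}^t\operatorname{tr}S_s-3bp(t+1)^2 .$$
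*The same inequality holds with $\mathbb E\mathcal L(w_t)$ in place of $V^b_{t,i}$ and $\mathcal L(w_t)$ in place of $\|g_{t,i}\|_F^2$.*

We call $Q_s=\alpha_sS_s$ the *control* at step $s$. It is positive semidefinite, and $w_{s+1}=w_s-g(w_s,Q_s)$. For a unit vector $x$ and $q\ge0$, the control $qxx^\top$ is realized at every batch size by taking all samples equal to $\sqrt{q/\alpha_s}\,x$. Put $h=Ux$ and $r=Wh-Tx$, and mark the next iterate by $+$. Under this control,
$$h^+=h-qW^\top r,\qquad W^+=W-q\,rh^\top,\qquad r^+=r-qWW^\top r-q|h|^2r+q^2\langle Wh,r\rangle r.\tag{2}$$
Lemma 2 says that once the last term dominates, it keeps dominating, even if the controls decay geometrically.

**Lemma 2.** *Let $0<\varepsilon\le1/10$, $\Gamma\ge1$ and $\Theta\ge\Gamma/\varepsilon$. Run (2) with $q_j=q_0\Theta^{-2j}$, and put $v_j=q_j|r_j|/\Theta$. Suppose that $\max(\|W_0\|,|h_0|)^2\le\Gamma|r_0|$, that $|Tx|\le\varepsilon|r_0|$, and that $v_0\ge3$. Then for all $j\ge0$,*
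$$\log v_j\ge3^j(\log v_0-3\varepsilon),\qquad \min\big(|W_j^\top r_j|,\ |r_j||h_j|\big)^2\ge\frac{|r_j|^3}{2\cdot3^j\,\Gamma}.$$

The two quantities in the minimum are the Frobenius norms of $g_1(w_j,xx^\top)$ and $g_2(w_j,xx^\top)$. The two lemmas together give Theorem 2.

**Theorem 2.** *Fix $U_0,W_0,T$ such that $\langle W_0U_0x,(W_0U_0-T)x\rangle\ne0$ for some $x$. Fix learning rates with $\alpha_s\ge a^{s+1}$ for some $a\in(0,1)$ and all $s$. There is a constant $C$, depending on $U_0,W_0,T$ and $a$, such that*
$$V^b_{t,i}\ge\exp\big(3^t-Cbt^2\big)\qquad\text{for all }b,t\ge1\text{ and }i=1,2.$$

For each $T$, the condition on the weights holds outside the zero set of a nonzero polynomial, and hence for almost every initialization. Consider a fixed network and schedule that are tame for all $t$ and satisfy the assumptions of Theorem 2. As $t$ grows, the batch size from which $\beta_1/b$ describes the variance lies between constant multiples of $3^t/t^2$ and $3^t$.

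### 3.3 Computational Hardness

In the constructions of this subsection $T=0$. Let $\mathcal G$ be a graph on $p$ vertices with clique number $\omega$. The theorem of Motzkin and Straus (1965) states that
$$\max_{|x|=1}f(x)=1-\frac1\omega,\qquad\text{where } f(x)=\sum_{i=1}^p x_i^2\sum_{l\sim i}x_l^2.\tag{3}$$
Put $n=2p$ and $R=4^n$. By adding isolated vertices we may assume that $n$ exceeds any fixed constant. A positive number is *moderate* if it lies between $2^{-n^C}$ and $2^{n^C}$ for an absolute constant $C$.

Lemma 3 gives a network that evaluates $f$ in $n$ steps, provided that all samples are aligned.

**Lemma 3.** *From $\mathcal G$ one can compute in polynomial time a network $(A_0,B_0)$, with input width $p$ and other widths $(2n+1)p$, and rationals $c$ and $\gamma\le1$, with $\gamma$ moderate, such that the following hold.*

*(a) Under any controls with $\|Q_s\|\le R$, we have $\|A_s\|\le1$ and $\|B_s\|\le2$ for all $s\le n$.*

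*(b) For a unit vector $x$, let $\varphi(x)=|B_nA_nx|^2$ under the controls $Q_0=\dots=Q_{n-1}=xx^\top$. Then $|\varphi(x)-c-\gamma f(x)|\le\gamma/(20p^2)$.*

We must also rule out all other controls. For $\Gamma\ge1$, define the *size* of the weights as
$$y(w)=\max\big(\|WU\|,\ \|U\|^2/\Gamma,\ \|W\|^2/\Gamma\big).$$
Lemma 4 adds a block that makes aligned samples the cheapest way to increase the size.

**Lemma 4.** *From $\mathcal G$ and an integer $2\le\omega_0\le p$ one can compute in polynomial time a network $w_0=(U_0,W_0)$, with widths at most $(2n+2)p$, and moderate rationals $\sigma,\Gamma,Y\ge1$ and $\varepsilon\le1/10$, such that the following hold.*

*(a) We have $\|U_0\|\le\|W_0\|=\sigma$. The numbers $\|U_0\|_F$, $\mathcal L(w_0)$ and $\|g_i(w_0,I)\|_F$ for $i=1,2$ are moderate.*

*(b) If $\omega\ge\omega_0$, then for some unit vector $x$ the controls $Q_0=\dots=Q_{n-1}=xx^\top$ give*
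$$|W_nU_nx|\ge Ye^{n+1+4\varepsilon},\qquad\max(\|U_n\|,\|W_n\|)^2\le\Gamma .$$

*(c) If $\omega<\omega_0$, then all positive semidefinite controls, with $\tau=\sum_{s<n}\operatorname{tr}Q_s$, give*
$$y(w_n)\le Y\exp\big(1-3\varepsilon+(1-\varepsilon)\tau\big).$$

Case (b) is amplified by Lemma 2. Case (c) is kept under control by the following counterpart.

**Lemma 5.** *If $T=0$ and $\Gamma\ge1$, one step with a positive semidefinite control $Q$ satisfies $y(w^+)\le y(w)\big(\Gamma+y(w)\operatorname{tr}Q\big)^2$.*

These lemmas lead to the main result.

**Theorem 3.** *Fix $\delta\in(0,1)$ and put $N_t=3^{t-t^\delta}$. Let $b(t)$ be a positive integer, computable in time polynomial in $t$, with $b(t)\le N_t$ for all large $t$. There is a polynomial-time map from pairs $(\mathcal G,\omega_0)$ to tame instances with $T=0$, widths at most $t$ and $V^b_{0,i}>0$, such that the following hold for $b=b(t)$ and $i=1,2$.*

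*(a) If $\mathcal G$ has a clique of size $\omega_0$, then $V^b_{t,i}\ge\exp(N_t)$.*

*(b) Otherwise, $0.99\,V^b_{0,i}\le V^b_{t,i}\le1.01\,V^b_{0,i}$.*

*(c) In both cases, with probability at least $1-\exp(-N_t)$, each layer stays within 1% of its initial value in Frobenius norm during all $t$ steps.*

*In particular, distinguishing (a) from (b) is NP-hard.*

Comparing Theorem 3 with Theorem 1 locates the threshold. Since the variance can be very large, an approximation algorithm is allowed to output the logarithm of its estimate.

**Corollary 1.** *Consider tame instances with widths at most $t$ and batch size $b=\lceil\kappa^t\rceil$, for a fixed rational $\kappa\ge1$.*

*(a) If $\kappa<3$, then approximating $1+bV^b_{t,i}$ within a factor $\exp(a^t)$ is NP-hard for every fixed $a\in(1,3)$. For $a>3$ and large $t$, the constant estimate 1 achieves this factor.*

*(b) If $\kappa>3$, then for large $t$ the number $bV^b_{t,i}$ can be computed in polynomial time with additive error $3^{-t/2}$.*

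With different learning rates, the same network gives hardness for the loss.

**Corollary 2.** *Theorem 3 also holds with $\mathbb E\mathcal L(w_t)$ and $\mathcal L(w_0)$ in place of $V^b_{t,i}$ and $V^b_{0,i}$.*

## 4 Consequences for Experiments

We report no experiments, but the results affect how simulations of this model should be read. The variance is usually estimated by repeating SGD from the same initial weights. On the instances of Theorem 3(a), even $\exp(N_t/2)$ repetitions are unlikely to contain one run in which a layer moves by 1%. The true variance is nevertheless at least $\exp(N_t)$.

Large variance is not confined to constructed instances. The two-layer experiment of Qian and Klabjan (2020) uses learning rates proportional to $1/t$, which satisfy the assumption of Theorem 2. With that schedule and almost any initialization, the variance in (1) tends to infinity doubly exponentially in $t$ at every fixed $b$. This contradicts none of their theorems. It does mean that a sample variance which stays bounded as $t$ grows is not tracking (1).

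## 5 Summary and Future Work

For tame two-layer linear networks with Gaussian inputs and widths at most $t$, the variance of the stochastic gradient changes from NP-hard to approximate to efficiently approximable at mini-batch size $3^{(1+o(1))t}$. Unless P = NP, the expansion of Qian and Klabjan therefore has no efficiently computable replacement that is valid for all $b$.

The reduction chooses its own learning rates. They are constant for $n$ steps, then change once and decay geometrically, and they are specified with polynomially many bits. We do not know whether hardness persists with a constant learning rate. The argument also uses the unbounded support of the Gaussian distribution, so bounded inputs and clipped gradients remain open. So does the location of the threshold for deeper networks.

## References

- Arnaboldi, L., Dandi, Y., Krzakala, F., Loureiro, B., Pesce, L., and Stephan, L. Online learning and information exponents: On the importance of batch size, and time/complexity tradeoffs. arXiv:2406.02157, 2024.
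- Barvinok, A. Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. *Found. Comput. Math.* 2, 2002.
- Bordelon, B. and Pehlevan, C. Learning curves for SGD on structured features. arXiv:2106.02713, 2021.
- Bordelon, B. and Pehlevan, C. Deep linear network training dynamics from random initialization: Data, width, depth, and hyperparameter transfer. arXiv:2502.02531, 2025.
- Chatziafratis, V., Roughgarden, T., and Wang, J. R. On the computational power of online gradient descent. *COLT*, 2019. arXiv:1807.01280.
- Chen, X., Balasubramanian, K., Ghosal, P., and Agrawalla, B. From stability to chaos: Analyzing gradient descent dynamics in quadratic regression. arXiv:2310.01687, 2023.
- Gess, B. and Heydecker, D. Large spikes in stochastic gradient descent: A large-deviations view. arXiv:2603.10079, 2026.
- Gürbüzbalaban, M., Şimşekli, U., and Zhu, L. The heavy-tail phenomenon in SGD. arXiv:2006.04740, 2020.
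- Hutzenthaler, M., Jentzen, A., and Kloeden, P. E. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. *Proc. R. Soc. A* 467, 2011.
- Indritz, J. An inequality for Hermite polynomials. *Proc. Amer. Math. Soc.* 12, 1961.
- Liang, S. and Montúfar, G. Gradient descent with large step sizes: Chaos and fractal convergence region. arXiv:2509.25351, 2025.
- Motzkin, T. S. and Straus, E. G. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17, 1965.
- Mulayoff, R. and Michaeli, T. Exact mean square linear stability analysis for SGD. arXiv:2306.07850, 2023.
- Qian, X. and Klabjan, D. The impact of the mini-batch size on the variance of gradients in stochastic gradient descent. arXiv:2004.13146, 2020.
- Schmid, C. and Murray, J. M. Stochastic learning flow: Moment equations for stochastic gradient descent at finite step size. arXiv:2611.00473, 2026.
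- Tsitsiklis, J. N. and Blondel, V. D. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard, when not impossible, to compute and to approximate. *Math. Control Signals Systems* 10, 1997.
- Ziyin, L., Li, B., Galanti, T., and Ueda, M. Type-II saddles and probabilistic stability of stochastic gradient descent. arXiv:2303.13093, 2023.

## Appendix A: Proofs

Throughout, $\Xi_s=S_s-I$, and $\|X\|_{L^2}^2=\mathbb E\|X\|_F^2$ for a random matrix $X$. For fixed matrices $A$ and $B$, the Gaussian fourth-moment formula gives $\mathbb E\|Axx^\top B\|_F^2=\|A\|_F^2\|B\|_F^2+2\|AB\|_F^2$. Therefore
$$\operatorname{var}(AS_sB)=\frac{\|A\|_F^2\|B\|_F^2+\|AB\|_F^2}{b}\ \ge\ \frac{\|\mathbb E[AS_sB]\|_F^2}{b}.\tag{4}$$
The degree $d_s$ of $w_s$ in the entries of $S_0,\dots,S_{s-1}$ satisfies $d_0=0$ and $d_{s+1}\le3d_s+1$. Hence $g_{t,i}$ and $W_tU_t-T$ have degree at most $d=(3^{t+1}-1)/2$ in the entries of $S_0,\dots,S_t$. They have degree less than $3^{t+1}$ in the samples.

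### A.1 Proofs of Results in Section 3.1

**Proof of Theorem 1.** Write $g_{t,i}=G(\Xi)=\sum_{j=0}^dG_j(\Xi)$, where $G_j$ is homogeneous of degree $j$ in $\Xi=(\Xi_0,\dots,\Xi_t)$.

First allow the $\Xi_s$ to be complex with $\|\Xi_s\|\le1$, keeping transposes unconjugated. While both layers have norm at most 2, each gradient has norm at most $2\cdot5\cdot2=20$. Since $\sum_s\alpha_s\le1/20$, both layers have norm at most 2 at all times. Each gradient has rank at most $p$, so $\|G\|_F\le20\sqrt p$.

For a general $\Xi$, put $\rho=\max_s\|\Xi_s\|$. Cauchy's estimate for $z\mapsto G(z\Xi/\rho)$ gives
$$\|G_j(\Xi)\|_F\le20\sqrt p\,\rho^j.\tag{5}$$
Each entry of $\Xi_s$ is an average of $b$ independent centered subexponential variables. By Bernstein's inequality, its $L^q$ norm for $q\ge2$ is at most $C_0\max(\sqrt{q/b},\,q/b)$, where $C_0\ge1$ is absolute. We use $\rho^q\le\sum_s\|\Xi_s\|_F^q$ with $q=2j$, and Minkowski's inequality, to obtain
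$$\|G_j\|_{L^2}\le20\sqrt{p(t+1)}\,\Big(C_0\,p\max\big(\sqrt{2j/b},\,2j/b\big)\Big)^j.\tag{6}$$
Since $(V^b_{t,i})^{1/2}\le\sum_{j=1}^d\|G_j\|_{L^2}$, part (a) follows.

The term $G_1$ is linear and centered. Thus $\|G_1\|_{L^2}^2=\beta/b$ for some $\beta$ independent of $b$, and $\beta=O(tp^3)$ by (6). If $b\ge8C_0^2p^2d$, the base of the power in (6) is at most $1/2$. Then
$$\sum_{j\ge2}\|G_j\|_{L^2}\le20\sqrt{p(t+1)}\,\frac{2C_0^2p^2}{b}\sum_{j\ge2}j\,2^{2-j}=O\big(\sqrt{tp^5}/b\big).$$
Consequently $|(bV^b_{t,i})^{1/2}-\beta^{1/2}|=O(\sqrt{tp^5/b})$. Letting $b\to\infty$ shows that $\beta=\beta_1$. Multiplying by $(bV^b_{t,i})^{1/2}+\beta^{1/2}=O(\sqrt{tp^3})$ proves (b).

For (c), let $\partial_{s,kl}G$ be the derivative of $G$ at $0$ when $\Xi_s$ moves in the direction $e_ke_l^\top+e_le_k^\top$ for $k<l$, or $e_ke_k^\top$ for $k=l$. The entries of the $\Xi_s$ on and above the diagonal are uncorrelated, so
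$$\beta_1=\sum_{s=0}^t\Big(2\sum_k\|\partial_{s,kk}G\|_F^2+\sum_{k<l}\|\partial_{s,kl}G\|_F^2\Big).$$
By (5), a difference quotient with increment $\nu\le1/2$ approximates each derivative within $40\sqrt p\,\nu$. The required values of $G$ are found by running the recursion with rounding. The iterates are bounded, so each step multiplies rounding errors by at most an absolute constant. Polynomially many bits therefore suffice. ∎

### A.2 Proofs of Results in Section 3.2

**Proof of Lemma 1.** The Hermite polynomials $\mathsf h_k$ that are orthonormal for the standard Gaussian satisfy $|\mathsf h_k(z)|\le e^{z^2/4}$ for all real $z$ (Indritz, 1961). Let $F$ be a matrix-valued polynomial of degree less than $3^{t+1}$ in $D=bp(t+1)$ standard Gaussian variables. Its expansion in products of Hermite polynomials has at most $3^{(t+1)D}$ terms. By the Cauchy–Schwarz inequality, at every point $X\in\mathbb R^D$,
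$$\|F(X)\|_F^2\le3^{(t+1)D}\,e^{|X|^2/2}\,\mathbb E\|F\|_F^2 .$$
When $X$ lists the samples, $|X|^2=b\sum_s\operatorname{tr}S_s$. Taking $F=W_tU_t-T$ proves the claim about the loss.

Now take $F=g_{t,i}$. Applying (4) conditionally on $w_t$, and then the law of total variance, gives $\mathbb E\|g_{t,i}\|_F^2\le(b+1)V^b_{t,i}$. The claim follows because $(t+1)D\log3+\log(b+1)\le3bp(t+1)^2$. ∎

**Proof of Lemma 2.** Put $z_j=\max(\|W_j\|,|h_j|)$. We prove by induction that
$$v_j\ge3^{j+1},\qquad z_j^2\le3^j\Gamma|r_j|,\qquad|r_j|\ge|r_0|.$$
These hold for $j=0$. Assume them for $j$, and put $u=q_j|r_j|=\Theta v_j\ge3^j\Gamma/\varepsilon$. Then $q_jz_j^2\le\varepsilon u^2$ and $1\le\varepsilon u\le\varepsilon u^2$. Also
$$\langle W_jh_j,r_j\rangle=\langle r_j+Tx,r_j\rangle\ge(1-\varepsilon)|r_j|^2.\tag{7}$$
So (2) gives
$$|r_{j+1}|\ge(1-4\varepsilon)u^2|r_j|,\qquad z_{j+1}\le(1+u)z_j\le(1+\varepsilon)uz_j .$$
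The first inequality gives $|r_{j+1}|\ge|r_j|$ and $v_{j+1}\ge(1-4\varepsilon)v_j^3\ge3v_j$. The two together give the bound on $z_{j+1}$, because $(1+\varepsilon)^2/(1-4\varepsilon)\le3$. This completes the induction.

Since $\log(1-4\varepsilon)\ge-6\varepsilon$, we have $\log v_{j+1}-3\varepsilon\ge3(\log v_j-3\varepsilon)$, which proves the first claim. By (7), both $|W_j^\top r_j|$ and $|r_j||h_j|$ are at least $0.9|r_j|^2/z_j$. With the bound on $z_j$, this proves the second. ∎

**Proof of Theorem 2.** Take a unit vector $x$ as in the hypothesis, and use the control $qxx^\top$ at step 0. The coefficient of $q^2$ in (2) is a nonzero vector. We can therefore fix $q$ so that the residual after this step has norm greater than $10|Tx|$.

Apply Lemma 2 with $\varepsilon=1/10$, starting from the weights after step 0. Choose $\Gamma$ large enough for its hypothesis, put $\Theta=\max(10\Gamma,a^{-1/2})$, and choose $q_0$ so that $v_0=e^2$. None of these choices depends on $b$ or $t$.

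At step $j+1$ we have $\operatorname{tr}S_{j+1}=q_0\Theta^{-2j}/\alpha_{j+1}\le q_0/a^2$. Take $S_t=xx^\top$. The total cost in Lemma 1 is then $O(bt)$. By Lemma 2 with $j=t-1$, the residual at time $t$ has norm at least $\exp(3^{t-1})/q_0$, and $\log\|g_{t,i}\|_F^2\ge3^t-O(t)$. Lemma 1 completes the proof. ∎

### A.3 Proofs of Results in Section 3.3

The parameters $\eta,\rho,H,\sigma$ below are moderate powers of two, chosen in this order. The notation $O^*(\cdot)$ hides a moderate factor that does not depend on the parameter currently being chosen.

**Proof of Lemma 3.** For $0\le j\le2n$, put $\nu_j=(j+1)/(2n+1)$ and $\mu_j=1-\nu_j^2$. Let
$$B_0=\operatorname{diag}(\nu_0I_p,\dots,\nu_{2n}I_p),\qquad\Lambda=I-B_0^2,\qquad A_0=\rho\,B_0^{-1}\begin{pmatrix}D_0\\ \vdots\\ D_{2n}\end{pmatrix},$$
where the $D_j$ are diagonal $p\times p$ matrices of norm at most 2, specified below.

While $\|B_s\|\le2$, we have $\|A_{s+1}\|\le(1+4R)\|A_s\|$ and $\|B_{s+1}-B_s\|\le2R\|A_s\|^2$. Hence there is a moderate $\rho_0$ such that (a) holds whenever $|\rho|\le\rho_0$, even for complex $\rho$.

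*Step 1: expansion in $\rho$.* Fix a unit vector $x$, let $u$ be the vector with blocks $D_jx$, and run (2) with $q=1$ and $W_s=B_s$. Then $r_0=\rho u$. Since $r_s=B_sh_s$,
$$B_{s+1}B_{s+1}^\top=B_sB_s^\top-(2-|h_s|^2)\,r_sr_s^\top .$$
Substituting this into (2) gives the exact recursion
$$r_{l+1}=\Lambda r_l+\sum_{s<l}(2-|h_s|^2)\langle r_s,r_l\rangle r_s-\langle h_l,h_{l+1}\rangle r_l .$$
The vectors $r_l$ and $h_l$ are odd polynomials in $\rho$, with linear terms $\rho\Lambda^lu$ and $\rho B_0^{-1}\Lambda^lu$. Put
$$M_k=u^\top\Lambda^ku,\qquad J_l=u^\top B_0^{-2}\Lambda^{2l+1}u .$$
The coefficient of $\rho^3$ in $r_n$ is
$$\sum_{l<n}\Lambda^{n-1-l}\Big(2\sum_{s<l}M_{s+l}\Lambda^su-J_l\Lambda^lu\Big).$$
Therefore
$$\varphi(x)=\rho^2M_{2n}+\rho^4F+O^*(\rho^6),\qquad F=4\sum_{0\le s<l<n}M_{s+l}M_{2n-1-l+s}-2M_{2n-1}\sum_{l<n}J_l.\tag{8}$$
For the remainder, note that $r_n^\top r_n$ is an even polynomial in $\rho$, bounded by 4 on the complex disc $|\rho|\le\rho_0$. Cauchy's estimate then gives the stated bound for $\rho\le\rho_0/2$, uniformly in $x$ and in the $D_j$.

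Put $a_j=|D_jx|^2$. Then $M_k=\sum_j\mu_j^ka_j$, with $0^0=1$, and each $J_l$ is also linear in the $a_j$. So $F$ is an explicit quadratic form in $(a_0,\dots,a_{2n})$.

*Step 2: prescribing the moments.* With $x_{p+1}=0$, define the diagonal quadratic forms
$$\psi_{2i-1}=x_i^2-x_{i+1}^2,\qquad\psi_{2n-2i}=\sum_{l\sim i}x_l^2\qquad(1\le i\le p),$$
and put $\psi_k=0$ for all other $k\in\{0,\dots,2n\}$. Thus $\psi_k$ can be nonzero only for odd $k\le n-1$ and for even $k\in[n,2n-2]$.

The $\mu_j$ are distinct. The Vandermonde system $\sum_j\mu_j^k\chi_j=\psi_k$, for $0\le k\le2n$, can therefore be solved in polynomial time for diagonal quadratic forms $\chi_j$. Choose $\eta$ so that all diagonal coefficients of $a_j^\circ=|x|^2+\eta\chi_j$ lie in $[1/2,3/2]$. For $a_j=a_j^\circ$ and $|x|=1$ we have $M_k=c_k+\eta\psi_k$, where $c_k=\sum_j\mu_j^k$.

We compute the coefficient of $\eta^2$ in $F$. The second sum in (8) contributes nothing, because $\psi_{2n-1}=0$. In the first sum, the index $2n-1-l+s$ lies in $[n,2n-2]$. So only the pairs with $l-s=2i-1$ contribute, and they contain the factor $\psi_{2n-2i}$. For fixed $i$, the index $s+l$ runs once through the odd numbers from $2i-1$ to $2n-1-2i$, and the latter is at least $n-1$. The sum of the corresponding $\psi_{s+l}$ telescopes to $x_i^2$. Hence, on the unit sphere,
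$$F(a^\circ)=c'+\eta\,\ell(x)+4\eta^2f(x),$$
where the rational $c'$ and the diagonal quadratic form $\ell$ are computable in polynomial time.

*Step 3: removing $\ell$.* Replace $a_0^\circ$ by $a_0^\circ-\rho^2\eta\mu_0^{-2n}\ell$ and keep the other forms. For small moderate $\rho$, all diagonal coefficients remain in $[1/4,2]$. Choose rational $D_j$ such that the coefficients of $|D_jx|^2$ agree with those of these forms to within $\rho^4$. Then
$$M_{2n}=c_{2n}-\rho^2\eta\,\ell(x)+O^*(\rho^4),\qquad F=F(a^\circ)+O^*(\rho^2).$$
By (8), $\varphi(x)=c+\gamma f(x)+O^*(\rho^6)$, with $c=\rho^2c_{2n}+\rho^4c'$ and $\gamma=4\eta^2\rho^4$. A small enough moderate $\rho$ gives (b), and also $|c|,\gamma\le1$. ∎

**Proof of Lemma 4.** Take $(A_0,B_0)$ from Lemma 3, put $\Delta=\gamma/p^2$, and let
$$U_0=\begin{pmatrix}A_0\\ H\sigma^{-2n-1}I_p\end{pmatrix},\qquad W_0=\begin{pmatrix}B_0&0\\0&\sigma I_p\end{pmatrix}.$$
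Part (a) holds for all moderate $H\ge1$ and $\sigma\ge2H$. The lower bounds in it come from the second block.

Let $(A_s,B_s)$ be the trajectory of the network of Lemma 3, run on its own under the given controls. In Steps 1 and 2 we assume $\tau\le R$, so that Lemma 3(a) applies. For a unit vector $x$, put
$$\Psi(x)=H^2|Q_0Q_1\cdots Q_{n-1}x|^2+|B_nA_nx|^2 .$$

*Step 1: choice of $H$.* We show that a moderate $H\ge e^{n+2}$ ensures
$$e^{2(n-\tau)}\Psi(x)\le H^2+\varphi(x)+\Delta/20.\tag{9}$$
Put $\tau_s=\operatorname{tr}Q_s$ and $\pi=e^{2(n-\tau)}|Q_0\cdots Q_{n-1}x|^2$. Then $\pi\le\prod_s(\tau_se^{1-\tau_s})^2\le1$. We may assume that the left side of (9) exceeds $H^2$. Since $|B_nA_nx|\le2$, this forces $\pi\ge1-\xi$, where $\xi=4e^{2n}/H^2$.

Define $\hat Q_s=Q_s/\tau_s$ and the unit vectors $x^{(n)}=x$ and $x^{(s)}=\hat Q_sx^{(s+1)}/|\hat Q_sx^{(s+1)}|$. Then
$$\pi=\prod_{s<n}(\tau_se^{1-\tau_s})^2\ \prod_{s<n}|\hat Q_sx^{(s+1)}|^2 .$$
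Every factor is at most 1, so every factor is at least $1-\xi$. The factors of the first product give $\tau_s=1+O(\sqrt\xi)$.

For $u=x^{(s+1)}$ we have $u^\top\hat Q_su\ge|\hat Q_su|^2\ge1-\xi$, because $0\preceq\hat Q_s\preceq I$. Also $\|\hat Q_s\|_F\le1$. Hence $\|\hat Q_s-uu^\top\|_F^2\le2\xi$, and so $|x^{(s)}-x^{(s+1)}|=O(\sqrt\xi)$. It follows that
$$\|Q_s-xx^\top\|=O(n\sqrt\xi)\ \text{ for all }s,\qquad|\tau-n|=O(n\sqrt\xi).$$
For bounded weights and controls, each step is Lipschitz with an absolute constant. Thus $e^{2(n-\tau)}|B_nA_nx|^2\le\varphi(x)+2^{O(n)}\sqrt\xi$. Together with $\pi\le1$, this gives (9) for a large enough moderate $H$.

*Step 2: choice of $\sigma$.* Put $\theta=1/\sigma$ and $\zeta=\zeta_s=\sigma^{2(s-n)}$, which is at most 1 for $s\le n$. Write the weights at time $s$ as
$$U=\begin{pmatrix}\tilde A\\ \theta\zeta Z\end{pmatrix},\qquad W=\begin{pmatrix}\tilde B&\theta\zeta B'\\ \theta\zeta B''&\theta^{-1}K\end{pmatrix},\qquad WU=\begin{pmatrix}P\\ \zeta P'\end{pmatrix},$$
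so that $P=\tilde B\tilde A+\theta^2\zeta^2B'Z$ and $P'=KZ+\theta B''\tilde A$. Initially $\tilde A=A_0$, $\tilde B=B_0$, $Z=HI$, $K=I$ and $B'=B''=0$. Since $\zeta_{s+1}=\zeta_s/\theta^2$, one step with control $Q$ reads
$$\begin{aligned}
\tilde A^+&=\tilde A-(\tilde B^\top P+\theta\zeta^2B''^\top P')Q, & Z^+&=\theta^2(Z-B'^\top PQ)-K^\top P'Q,\\
\tilde B^+&=\tilde B-PQ\tilde A^\top, & B'^+&=\theta^2(B'-PQZ^\top),\\
B''^+&=\theta^2B''-\theta P'Q\tilde A^\top, & K^+&=K-\theta^2\zeta^2P'QZ^\top .
\end{aligned}$$
If we set $\theta=0$ in these equations, the solution is
$$(\tilde A,\tilde B)=(A_s,B_s),\qquad B'=B''=0,\qquad K=I,\qquad Z=(-1)^sHQ_0\cdots Q_{s-1}.$$
All of its blocks have norm at most $2HR^n$. The right-hand sides are polynomials of bounded degree in the blocks, $Q$, $\theta$ and $\zeta$. Within distance 1 of this solution, they are therefore Lipschitz in the blocks and in $\theta\in[0,1]$, with a moderate constant independent of $\sigma$. By induction over the $n$ steps, for small enough moderate $\theta$ the true blocks differ from this solution by $O^*(\theta)$.

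Since $\zeta_n=1$, a large enough moderate $\sigma$ gives, for all unit $x$,
$$\big|\,|W_nU_nx|^2-\Psi(x)\big|\le e^{-2n}\Delta/20,\qquad\max(\|U_n\|,\|W_n\|)^2\le\Gamma:=4\sigma^2.\tag{10}$$

*Step 3: the threshold.* Put
$$Y_*=H^2+c+\gamma(1-1/\omega_0)-\Delta/2,\qquad\vartheta=\frac{\Delta}{100H^2},\qquad\varepsilon=\frac{\vartheta}{R+4}.$$
Then $H^2/2\le Y_*\le2H^2$. Compute a rational $Y$ with $|\log(Ye^{n+1})-\frac12\log Y_*|\le\vartheta$. We have $Y\ge1$, because $H\ge e^{n+2}$. Note also that $\frac12\log(1+\Delta/(4Y_*))\ge2\vartheta$ and $\frac12\log(1-\Delta/(4Y_*))\le-2\vartheta$.

Suppose that $\omega\ge\omega_0$. Take a maximizer $x$ in (3) and the controls $xx^\top$, so that $\Psi(x)=H^2+\varphi(x)$. Lemma 3(b) and (10) give $|W_nU_nx|^2\ge Y_*+\Delta/4$. Hence $|W_nU_nx|\ge Ye^{n+1+\vartheta}$. With (10), this proves (b).

Suppose that $\omega<\omega_0$. Then $f\le1-1/\omega_0-1/p^2$ on the unit sphere. For $\tau\le R$, Lemma 3(b), (9) and (10) give $e^{2(n-\tau)}\|W_nU_n\|^2\le Y_*-\Delta/4$. Hence
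$$\|W_nU_n\|\le Ye^{1+\tau-\vartheta}\le Ye^{1-3\varepsilon+(1-\varepsilon)\tau}.$$
The other two terms in $y(w_n)$ are at most 1 by (10). This proves (c) for $\tau\le R$.

Finally let $\tau>R$. If both layers have norm at most $z$, with $z\ge1$, then after one step they have norm at most $(1+\tau)z^3$. Starting from $z=\sigma$, we get
$$\log y(w_n)\le3^n\log\big((1+\tau)\sigma^2\big).$$
Here $\tau>4^n$ and $\log\sigma$ is polynomial in $n$. For large $n$ the right side is thus at most $\tau/2$, which proves (c) in the remaining case. ∎

**Proof of Lemma 5.** Put $P=WU$, $y=y(w)$ and $q=\operatorname{tr}Q\ge\|Q\|$. Both $U^+=U-W^\top PQ$ and $W^+=W-PQU^\top$ have norm at most $\sqrt{\Gamma y}\,(1+qy)$. Their product is
$$W^+U^+=P-WW^\top PQ-PQU^\top U+PQP^\top PQ,$$
which has norm at most $y(1+2\Gamma qy+q^2y^2)$. The claim follows since $\Gamma\ge1$. ∎

**Proof of Theorem 3.** We may assume that $2\le\omega_0\le p$. Take the network and the parameters of Lemma 4, and put $\Theta=\Gamma/\varepsilon$. Let $L\ge1$ be moderate and such that, on the ball $\|w-w_0\|_F\le1$, the map $g(\cdot,S)$ is bounded by $L\|S\|$ and is $L\|S\|$-Lipschitz, both in Frobenius norm. Choose a moderate $\lambda$ with
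$$L\lambda\le\tfrac1{100}\min\big(1,\|U_0\|_F,\|W_0\|_F\big),\qquad 6pL^2\lambda\le\tfrac1{500}\min_i\|g_i(w_0,I)\|_F.\tag{11}$$
None of these numbers depends on $t$. Put $t=n^{C'}$, with the integer $C'=C'(\delta)$ so large that $t\ge(2n+2)p$ and that each of the finitely many products of moderate numbers and powers of $t$ used below is $o(3^{t^\delta})$.

*The learning rates.* Put $k=t-n$, $m=3^{k+1}$ and $q_j=\Theta^{1-2j}/Y$. Set
$$\alpha_s=\frac b{2m}\quad(0\le s<n),\qquad\alpha_{n+j}=\frac{3^{j+1}\,b\,q_j}{4m}\quad(0\le j<k).\tag{12}$$
Every $\alpha_s$ is at most $b\Theta/m$. Since $b\le N_t$, we have $\sum_s\alpha_s\le\min\big(\lambda,\,1/(20\sigma^2)\big)$ for large $n$.

The instance we output has weights $w_0/\sigma$ and learning rates $\sigma^2\alpha_s$. It is tame and is computed in polynomial time. Its trajectory is $w_s/\sigma$, so its variances are $\sigma^{-6}$ times those of the unscaled system. We analyze the unscaled system.

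Write $\operatorname{tr}Q_{n+j}=\kappa_jq_j$ and $\tau=\sum_{s<n}\operatorname{tr}Q_s$. By (12), the cost of the first $t$ batches is
$$\mathcal C:=\frac b2\sum_{s<t}\operatorname{tr}S_s=m\,\bar c_k,\qquad\text{where }\ \bar c_j=\tau+\sum_{l<j}2\cdot3^{-l-1}\kappa_l.\tag{13}$$

*Part (a).* Use the controls of Lemma 4(b), then $Q_{n+j}=q_jxx^\top$ for $j<k$, and finally $S_t=xx^\top$. All $\kappa_j$ equal 1, so the total cost is at most $m(n+1)+b/2$.

Lemma 2 applies from time $n$, with $v_0=|W_nU_nx|/Y\ge e^{n+1+4\varepsilon}$. The residual at time $t$ has norm $Y\Theta^{2k}v_k\ge v_k$. Hence
$$\log|W_tU_tx|\ge3^k(n+1+\varepsilon),\tag{14}$$
and $\log\|g_{t,i}\|_F^2\ge m(n+1+\varepsilon)-\log(2\cdot3^k\Gamma)$. By Lemma 1, the logarithm of the variance of the output instance is at least
$$\varepsilon m-\frac b2-3bp(t+1)^2-\log\big(2\cdot3^k\Gamma\sigma^6\big).$$
The first term is $3^t$ times a moderate number. The others are at most $N_t$ times a polynomial in $t$. The expression therefore exceeds $N_t$ for large $n$.

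*Part (c).* Let $\mathcal E$ be the event $\mathcal C\le\lambda m/(2\Theta)$. On $\mathcal E$ we have $\sum_{s<t}\|Q_s\|\le2\Theta\mathcal C/m\le\lambda$. By induction, $\|w_s-w_0\|_F\le L\lambda$ for all $s\le t$. By (11), each layer then stays within 1% of its initial value.

The variable $2\mathcal C$ is chi-squared with $bpt$ degrees of freedom, so $\mathbb Ee^{(1-\varepsilon/2)\mathcal C}=(2/\varepsilon)^{bpt/2}$. Therefore, for large $n$,
$$\mathbb P(\mathcal E^c)\le\mathbb E\big[e^{(1-\varepsilon)\mathcal C}\mathbf 1_{\mathcal E^c}\big]\le\Big(\frac2\varepsilon\Big)^{bpt/2}\exp\Big(-\frac{\varepsilon\lambda m}{4\Theta}\Big)\le e^{-2N_t}.\tag{15}$$
The last step uses the same comparison of magnitudes as in part (a).

*Part (b).* We first show that for all samples and all $0\le j\le k$,
$$y(w_{n+j})\le Y\Theta^{2j}\,\bar v_j,\qquad\text{where }\ \bar v_j=\exp\big(1-3\varepsilon+(1-\varepsilon)3^j\bar c_j\big)\ge1.\tag{16}$$
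For $j=0$ this is Lemma 4(c). If it holds for $j$, then Lemma 5 and $\Gamma=\varepsilon\Theta$ give
$$y(w_{n+j+1})\le Y\Theta^{2j}\bar v_j\,(\varepsilon\Theta+\kappa_j\Theta\bar v_j)^2\le Y\Theta^{2j+2}\,\bar v_j^{\,3}(\varepsilon+\kappa_j)^2 .$$
The inequality $\log z\le z-1$ at $z=(1-\varepsilon)(\varepsilon+\kappa_j)$ gives $\log(\varepsilon+\kappa_j)\le(1-\varepsilon)\kappa_j-1+3\varepsilon$. Hence $\bar v_j^{\,3}(\varepsilon+\kappa_j)^2\le\bar v_{j+1}$, which proves (16). By (13),
$$y(w_t)^3\le(eY\Theta^{2k})^3\,e^{(1-\varepsilon)\mathcal C}.\tag{17}$$

Let $\bar w_s$ be the deterministic trajectory with all $S_s=I$. It stays within $L\lambda$ of $w_0$. Put
$$X=g_i(w_t,S_t)-g_i(w_0,S_t)-g_i(\bar w_t,I)+g_i(w_0,I).$$
The last two terms are constant, and $g_i(w_0,S_t)$ has variance $V^b_{0,i}$. Hence
$$\big|(V^b_{t,i})^{1/2}-(V^b_{0,i})^{1/2}\big|\le\|X\|_{L^2}.\tag{18}$$
By (4), we also have $V^b_{0,i}\ge\|g_i(w_0,I)\|_F^2/b>0$.

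On $\mathcal E$ both trajectories lie in the ball on which $L$ was defined, so
$$\|w_{s+1}-\bar w_{s+1}\|_F\le(1+L\alpha_s)\|w_s-\bar w_s\|_F+L\alpha_s\|\Xi_s\| .$$
Since $L\sum_s\alpha_s\le1$, this gives $\|w_t-\bar w_t\|_F\le eL\sum_{s<t}\alpha_s\|\Xi_s\|$. By linearity in $S$,
$$X=\big[g_i(w_t,\Xi_t)-g_i(w_0,\Xi_t)\big]+\big[g_i(w_t,I)-g_i(\bar w_t,I)\big].$$
Thus on $\mathcal E$ we have $\|X\|_F\le L^2\lambda\|\Xi_t\|+eL^2\sum_{s<t}\alpha_s\|\Xi_s\|$. By (4), $\|\Xi_s\|_{L^2}\le p\sqrt{2/b}$. With (11) we obtain
$$\|X\mathbf 1_{\mathcal E}\|_{L^2}\le\frac{6pL^2\lambda}{\sqrt b}\le\frac{(V^b_{0,i})^{1/2}}{500}.$$

For the complement, use $\|g_i(w_t,S_t)\|_F^2\le p\,\Gamma\,y(w_t)^3\|S_t\|^2$. The other three terms of $X$ have norm at most $L\|S_t\|$ or $L$. The matrix $S_t$ is independent of $\mathcal C$, and $\mathbb E\|S_t\|^2\le3p^2$. So (17) and (15) give
$$\|X\mathbf 1_{\mathcal E^c}\|_{L^2}^2\le2^{t^{O(1)}}e^{-2N_t}.$$
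This is $o(V^b_{0,i})$, because $V^b_{0,i}\ge3^{-t}$ for large $n$. Hence $\|X\|_{L^2}\le(V^b_{0,i})^{1/2}/250$ for large $n$, and (18) proves (b).

For the output instance, (4) gives $bV^b_{0,i}\le p^2+p$. So (a) and (b) exclude each other, and distinguishing them decides the NP-complete problem CLIQUE. ∎

**Proof of Corollary 1.** If $\kappa<3$, apply Theorem 3 with $\delta=1/2$. In one case $1+bV^b_{t,i}\ge\exp(3^{t-\sqrt t})$, and in the other it is $O(t^2)$. For $a<3$ and large $t$, an approximation within a factor $\exp(a^t)$ separates these cases. The claim for $a>3$ follows from Theorem 1(a).

If $\kappa>3$, then for large $t$ we have $b\ge Ct^23^t$ and $Ct^5/\sqrt b\le3^{-t/2}/2$. Theorem 1(b) and (c) then give (b). ∎

**Proof of Corollary 2.** Repeat the proof of Theorem 3 with $m=2\cdot3^k$. Decrease the moderate number $\lambda$ so that $\|w-w_0\|_F\le L\lambda$ implies $|\mathcal L(w)/\mathcal L(w_0)-1|\le1/200$. This is possible by Lemma 4(a). Relations (13)–(16) and part (c) hold as before. The final rescaling multiplies the loss by $\sigma^{-4}$.

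If a clique exists, (14) gives $\log(2\mathcal L(w_t))\ge m(n+1+\varepsilon)$ at cost at most $m(n+1)+b/2$. Lemma 1 then gives the lower bound as in part (a).

Otherwise, (16) gives
$$\mathcal L(w_t)\le p\,y(w_t)^2\le p\,(eY\Theta^{2k})^2\,e^{(1-\varepsilon)\mathcal C}.$$
By (15), the event $\mathcal E^c$ has probability $o(1)$ and contributes $o(\mathcal L(w_0))$ to $\mathbb E\mathcal L(w_t)$. On $\mathcal E$, the loss is within a factor $1\pm1/200$ of $\mathcal L(w_0)$. Hence $\mathbb E\mathcal L(w_t)$ is within 1% of $\mathcal L(w_0)$ for large $n$. ∎
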